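# The Exact Best Fidelity of Shannon-Optimal Gaussian Source-Channel Codes Well Below Their Design SNR, Under the Near-Zero Bandwidth Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is sent over a Gaussian channel with bandwidth factor approaching zero, by a code that meets the Shannon limit at a design noise level $N_0$. The best fidelity such a code can keep at a larger noise level $N$ is studied, with no restriction on the structure of the code. It is shown to be exactly $-\ln(1-\rho)-\rho$, where $\rho=(P+N_0)/(P+N)$ and $P$ is the power, whenever $1+P/N_0\ge 10(1+P/N)$. At high design SNR, the factor 10 can be replaced by any constant above 2, and the bounds meet asymptotically at every $N>N_0$. As a consequence, a necessary and sufficient condition is obtained for a staircase profile to need no more power than its top step alone, provided that this step is far enough above the others.

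## I. Introduction

Suppose a unit-variance Gaussian source is sent over an additive white Gaussian noise (AWGN) channel with power $P$ and $\kappa$ channel uses per sample. If the channel quality $Q=1/N$ is known, the least distortion is $(1+PQ)^{-\kappa}$.

Baniasadi and Tuncel [1] studied the case where the transmitter does not know $Q$ and $\kappa\to0$. The distortion then behaves as $1-\kappa F(Q)$, and $F$ is called the *fidelity*. They asked for the least power $P_{\min}(\mathcal F)$ that ensures $F(Q)\ge\mathcal F(Q)$ for all $Q$. The Shannon limit $F(Q)\le\ln(1+PQ)$ gives their lower bound

$$P_{\min}(\mathcal F)\ge\sup_{Q>0}\frac{e^{\mathcal F(Q)}-1}{Q}. \tag{1}$$

If the supremum is attained at $Q_0$, then (1) is tight only if codes that are optimal at $Q_0$ can also serve the worse channels. This leads to a basic question about the threshold effect: *how much fidelity can a code that is optimal at $Q_0$ keep at $Q<Q_0$?* In broadcast terms, the answer is the strong-receiver corner of the distortion region. The layered schemes of [1] keep no fidelity at all.

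We answer this question exactly, over all codes and at finite SNR, whenever $1+PQ_0\ge10(1+PQ)$. The best fidelity is $G(\rho)$, where

$$G(q)=-\ln(1-q)-q=\sum_{p\ge2}\frac{q^p}{p},\qquad \rho=\frac{P+N_0}{P+N}. \tag{2}$$

For example, let $PQ_0=999$ and $PQ=99$. The Shannon limit at $Q$ is $4.605$, and the best code that is optimal at $Q_0$ attains $3.719$.

We also show that:

1. At high design SNR, the formula remains exact for every ratio above 2, and the best fidelity is determined up to $o(1)$ at every $Q<Q_0$.
2. One code is optimal at $Q_0$ and follows $G(\rho)$ at all lower qualities, up to an error that is exponentially small in the ratio $(1+PQ_0)/(1+PQ)$.
3. One code attains $G(\rho)$ exactly at any $K$ prescribed qualities, if this ratio exceeds a constant depending only on $K$ at each of them.

We do not determine $P_{\min}(\mathcal F)$ for general profiles. For finite SNR and $Q$ close to $Q_0$, we obtain only bounds.

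Section II fixes the notation and Section III discusses earlier work. The converse is in Section IV and the coding scheme in Section V. Section VI shows that the two meet.

## II. Preliminaries and Notation

A code maps $X\sim\mathcal N(0,\mathbf I_n)$ to $U\in\mathbb R^m$ with $E\|U\|^2\le mP$. The receiver observes $V_Q$, the sum of $U$ and independent $\mathcal N(0,N\mathbf I_m)$ noise. The fidelity of the code is

$$F(Q)=\frac1m E\big\|E[X|V_Q]\big\|^2,$$

so its distortion is $1-\frac mnF(Q)$. The function $F$ is nondecreasing, and every estimate $\hat X(V_Q)$ satisfies

$$mF(Q)\ge E\big[2\langle X,\hat X\rangle-\|\hat X\|^2\big]. \tag{3}$$

A randomized encoder can be made deterministic by using one more source sample as its seed.

**Definition 1.** A pair $(\mathcal F,P)$ is *achievable* if some sequence of codes with power $P$ and $m/n\to0$ has $\liminf F(Q)\ge\mathcal F(Q)$ for every $Q>0$. The infimum of such $P$ is $P_{\min}(\mathcal F)$.

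This agrees with the definition in [1] through the slope of the distortion at $\kappa=0$. Indeed, repeating a code and appending untransmitted samples lowers $m/n$ at will without changing $F$. A power excess of $o(1)$ is removed by appending $o(m)$ idle channel uses.

**Definition 2.** For fixed $P$ and $Q_0=1/N_0$, let $F_{\max}(Q)$ be the supremum of $\mathcal F(Q)$ over all achievable $(\mathcal F,P)$ with $\mathcal F(Q_0)=\ln(1+PQ_0)$.

For $Q<Q_0$, we use $\rho$ from (2) together with

$$t=\frac{\rho}{1-\rho},\qquad \chi=\frac{1+PQ_0}{1+PQ}=1+PQ_0(1-\rho). \tag{4}$$

In Sections IV and V we rescale the channel so that $P+N_0=1$. Then $N_0=1/(1+PQ_0)$, and $V_Q$ may be taken to be $V_{Q_0}$ plus independent noise of variance $1/t$.

We write $\gamma$ for the standard Gaussian law in any dimension, and $Z,Z',Z_1,Z_2$ for standard Gaussian vectors. The squared Wasserstein distance $W_2^2$ is the least mean squared distance over couplings. Two standard facts are used. First, for any observation $Y$, with $g=E[X|Y]$,

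$$2I(X;Y)=E\|g\|^2+2\,E\,D\big(P_{X|Y}\,\|\,\mathcal N(g,\mathbf I)\big). \tag{5}$$

Second, Talagrand's inequality [2] states that $W_2^2(\mu,\gamma)\le2D(\mu\|\gamma)$.

## III. Related Work

In [1], an uncoded layer is combined with dirty-paper layers. At $Q_0$, a layer contributes its full share of $\ln(1+PQ_0)$ only if it is digital with threshold $Q_0$. Optimality at $Q_0$ therefore forces $F=0$ below $Q_0$ in that scheme.

Hybrid digital-analog schemes for $\kappa<1$ are given in [3] and [4], and robustness for $\frac12\le\kappa\le2$ is studied in [5]. When the schemes of [3], [4] are optimal for the better receiver, the worse one is left with the uncoded samples. These form a fraction $\kappa$ of the source and have distortion $1-O(\kappa)$, so the fidelity is again zero in the limit.

Outer bounds for Gaussian source broadcast appear in [6] and [7]. For $\kappa<1$ they reduce to the point-to-point bound [8].

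Our converse uses the I-MMSE relation [9] and the joint concavity of mutual information in several SNRs [10]. This concavity has also been used to analyze tensor estimation [11].

Our scheme uses the high-temperature phase of spherical spin glasses [12]–[14], where $G$ is the known phase boundary. Codes based on spin glasses go back to [15], and random polynomial maps serve as encoders in [16]. We also use soft covering [17], [18] and the binning of dirty-paper coding. The additional ingredient is to replace a polynomial map by its tangent at a codeword. This lets the source behave as a polynomial in the *noisy channel output*, which the encoder never sees.

## IV. An Upper Bound on $F_{\max}$

For $Q<Q_0$, define

$$F^*(Q)=\ln(1+u)-u(1-\rho),\qquad u=\min\{t,PQ_0\}. \tag{6}$$

If $\chi\ge2$, then $t<PQ_0$ by (4), and hence $F^*(Q)=G(\rho)$.

Below, $\operatorname{mmse}(A|Y)=E\|A-E[A|Y]\|^2$.

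**Lemma 1.** Let $S$ and $g=g(S)$ be square-integrable random vectors. Let $Y_t=\sqrt t\,S+Z_2$ and

$$\Phi(\sigma,t)=2I\big(S;\sqrt\sigma\,g+Z_1,\;Y_t\big),$$

where $S,Z_1,Z_2$ are independent. Then for $\sigma,t'\ge0$ and $t>0$,

$$\Phi(\sigma,t')\le\Phi(0,t)+\sigma\operatorname{mmse}(g|Y_t)-(t-t')\operatorname{mmse}(S|Y_t).$$

*Proof.* Suppose first that $(g,S)$ is bounded. By [9], [10], $\Phi$ is continuously differentiable on the closed quadrant, and its partial derivatives are the two MMSEs.

In the interior, its second derivative in the direction $(d_1,d_2)$ is $-E\operatorname{Tr}(\mathbf{DCDC})$. Here $\mathbf C$ is the posterior covariance of $(g,S)$ and $\mathbf D=\operatorname{diag}(d_1\mathbf I,d_2\mathbf I)$. The trace is the squared Frobenius norm of $\mathbf C^{1/2}\mathbf D\mathbf C^{1/2}$. Thus $\Phi$ is concave and lies below its tangent plane at $(0,t)$.

In general, condition on $\|S\|+\|g\|\le k$ and let $k\to\infty$. All four terms converge by square integrability. ∎

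**Theorem 1.** Take any code with power $P$, and let $\delta=\ln(1+PQ_0)-F(Q_0)$. Then for every $Q<Q_0$,

$$\sqrt{F(Q)}\le\sqrt{F^*(Q)+\delta}+\sqrt\delta. \tag{7}$$

In particular, $F_{\max}(Q)\le F^*(Q)$.

*Proof.* Apply Lemma 1 with $S=V_{Q_0}$, $g=E[X|S]$, $t'=t-u$ and $0<\sigma<1$. We have

$$2I(X;S)=2h(S)-m\ln(2\pi eN_0)\le m\ln(1+PQ_0).$$

Together with (5), this gives

$$2\,E\,D\big(P_{X|S}\|\mathcal N(g,\mathbf I)\big)\le m\delta,\qquad 2h(S)\ge m\ln(2\pi e)-m\delta. \tag{8}$$

We first bound the right side of Lemma 1. Since $Y_t$ is equivalent to $V_Q$,

$$\operatorname{mmse}(g|Y_t)=m\big(F(Q_0)-F(Q)\big).$$

Also $\Phi(0,t)\le m\ln(1+t)$. Using $h(S|Y_t)=h(S)-I(S;Y_t)$, (8) and the maximum entropy bound, we get $\operatorname{mmse}(S|Y_t)\ge me^{-\delta}/(1+t)$. Since $u\le t$,

$$\frac1m\Phi(\sigma,t')\le\ln(1+t)+\sigma\big(F(Q_0)-F(Q)\big)-\frac{u}{1+t}+\delta. \tag{9}$$

We next bound the left side. By (8) and Talagrand's inequality given $S$, there is a vector $X'=g+Z$, with $Z$ independent of $S$, such that $E\|X-X'\|^2\le m\delta$. Let

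$$X_\sigma=\sqrt\sigma X'+\sqrt{1-\sigma}\,Z',$$

where $Z'$ and the noise in $Y_{t'}$ are independent of everything else. Given $(S,Y_{t'})$, the law of $X_\sigma$ is $\mathcal N(\sqrt\sigma g,\mathbf I)$. Hence

$$2I(S;X_\sigma|Y_{t'})=\sigma mF(Q_0)-2\,E\,D\big(P_{X_\sigma|Y_{t'}}\|\gamma\big).$$

Compare the law of $(X,X_\sigma)$ given $Y_{t'}$ with the law of $(Z_1,\sqrt\sigma Z_1+\sqrt{1-\sigma}Z')$, whose second component has law $\gamma$. Data processing, the chain rule and convexity of divergence give

$$2\,E\,D\big(P_{X_\sigma|Y_{t'}}\|\gamma\big)\le2I(X;Y_{t'})+\frac{\sigma}{1-\sigma}E\|X-X'\|^2.$$

Moreover,

$$2I(S;Y_{t'})-2I(X;Y_{t'})=2I(S;Y_{t'}|X)=m\ln(1+t'N_0).$$

Combining the last three displays,

$$\frac1m\Phi(\sigma,t')\ge\sigma F(Q_0)+\ln(1+t'N_0)-\frac{\sigma\delta}{1-\sigma}. \tag{10}$$

For either value of $u$ in (6), $(1+t)/(1+t'N_0)=1+u$. So (9) and (10) yield

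$$F(Q)\le\frac{F^*(Q)+\delta}{\sigma}+\frac{\delta}{1-\sigma}.$$

Taking the infimum over $\sigma$ gives (7). ∎

## V. An Achievable Scheme

### A. Polynomial Maps and Their Tangents

A *mixture* is a power series $\xi(q)=\sum_{p\ge2}\alpha_p^2q^p$. We write $\xi\le G$ if this inequality holds on $[0,1)$. For a polynomial mixture, define on $\mathbb R^m$ the map

$$\phi(s)=\big(\alpha_p\,m^{-(p-1)/2}s^{\otimes p}\big)_p,\qquad\text{so that}\qquad\langle\phi(s),\phi(s')\rangle=m\,\xi\!\left(\frac{\langle s,s'\rangle}m\right). \tag{11}$$

We need the following case of the spherical Parisi formula [12], [13]; see [14, Theorem 1.1, Lemma 1.2 and Proposition 2.13]. Let $ds$ be the uniform probability measure on the sphere of radius $\sqrt m$, and let $X\sim\gamma$. If $\xi\le G$, then

$$\lim_{m\to\infty}\frac1mE\ln\int e^{\langle X,\phi(s)\rangle}ds=\frac{\xi(1)}2. \tag{12}$$

**Lemma 2.** Let $\xi\le G$ be a polynomial mixture. Let $S$ be uniform on this sphere and independent of $Z$. Then $W_2^2(\phi(S)+Z,\gamma)=o(m)$.

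*Proof.* Let $\ell(x)=\int e^{\langle x,\phi(s)\rangle-m\xi(1)/2}ds$. Draw $X\sim\gamma$, and then draw $S$ with density proportional to $e^{\langle X,\phi(s)\rangle}$.

By rotation invariance, $S$ is uniform. Therefore, given $S$, the vector $X$ has density $1/\ell$ with respect to $\mathcal N(\phi(S),\mathbf I)$. The expected divergence between these laws is $-E\ln\ell(X)$, which is $o(m)$ by (12). Now apply Talagrand's inequality given $S$. ∎

We would like $S$ to be the channel output at $Q_0$. For that, its law given the source must be Gaussian with variance $N_0$. We arrange this by linearizing $\phi$ at a nearby point $c$:

$$T(c,s)=\phi(c)+\phi'(c)(s-c),$$

where $\phi'$ is the Jacobian. Fix $b>0$ and let $a=b/(1+b)$. Let $C$ be uniform on the sphere of radius $\sqrt{(1+b)m}$, and set

$$S=\frac{C}{1+b}+\sqrt a\,Z_1,\qquad X'=T(C,S)+Z, \tag{13}$$

with $C,Z_1,Z$ independent. The linearization error is described by a second mixture,

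$$\zeta(q)=\sum_{k\ge2}\frac{(k-1)^2}{k!}\,\xi^{(k)}(1)\,b^kq^k. \tag{14}$$

**Lemma 3.** If $\xi$ is a polynomial mixture with $\xi\le G$ and $\zeta\le G$, then

$$W_2^2(X',\gamma)=o(m),\qquad \frac1m\|T(C,S)\|^2\to\xi(1)+\zeta(1)\ \text{ in }L^1.$$

*Proof.* Write $C=S+\sqrt b\,W$. The pair $(S,W)$ is rotation invariant. Its Gram matrix divided by $m$ tends to $\mathbf I_2$, with all moments bounded.

By Gram–Schmidt, we may replace it with a uniformly random orthogonal pair of vectors of norm $\sqrt m$. This changes $T$ by $o(\sqrt m)$ in $L^2$, because the derivative of $T$ is bounded by a fixed polynomial in $(\|c\|+\|s\|)/\sqrt m$.

The vector $T(s+\sqrt b\,w,s)$ is the value of $(1-y\,\partial_y)\phi(s+yw)$ at $y=\sqrt b$. Its $p$th block is therefore

$$\alpha_pm^{-(p-1)/2}\sum_{A\subseteq\{1,\dots,p\}}(1-|A|)\,b^{|A|/2}\,w^{\otimes A}\otimes s^{\otimes A^c},$$

where $w$ occupies the tensor positions in $A$. The terms with $|A|=1$ vanish. Thus $T=\phi(s)+r_s(w)$, where $r_s$ collects the terms with $|A|\ge2$.

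Let $\|s\|^2=m$ and $w,w'\perp s$. Terms with different $A$ are orthogonal, so

$$\langle\phi(s),r_s(w)\rangle=0,\qquad\langle r_s(w),r_s(w')\rangle=m\,\zeta\big(\langle w,w'\rangle/m\big).$$

This proves the claim about $\|T\|^2$.

It also identifies $r_s$ on the sphere in $s^\perp$. Up to a linear isometry and a factor $\sqrt{m/(m-1)}$, it is the map (11) for $\zeta$ in dimension $m-1$. By Lemma 2 given $S$, the vector $r_S(W)+Z$ is within $o(\sqrt m)$ in $L^2$ of a standard Gaussian vector $Z'$ that is independent of $S$. Hence $X'$ is equally close to $\phi(S)+Z'$. Applying Lemma 2 to $\xi$ finishes the proof. ∎

### B. The Code

The encoder makes its source resemble $X'$ in (13), with $C$ taken from a codebook. It then transmits $E[S|C,X']$, and the channel noise completes this input into a sample of $S$. The design receiver decodes $C$ and evaluates $T$. A worse receiver decodes nothing and applies $\phi$ to its linear estimate of $S$. Any unused rate describes further source samples.

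**Theorem 2.** Let $\xi$ be a mixture and let $b>0$. Suppose that

- (A) $\xi\le G$ and $\zeta\le G$;
- (B) $\xi'(1+b)+1/b\le PQ_0$;
- (C) $\xi(1)+\zeta(1)\le\ln(1+PQ_0)$.

Then $(\mathcal F,P)$ is achievable for

$$\mathcal F(Q)=\begin{cases}\xi(\rho), & Q<Q_0,\\ \ln(1+PQ_0), & Q\ge Q_0.\end{cases}$$

*Proof.* The case $\xi=0$ is ordinary digital transmission, so assume $\xi\ne0$. By monotonicity of $F$, it suffices to treat $Q_0$ and the rational $Q<Q_0$. Limits of profiles can then be taken by a diagonal argument.

Truncating $\xi$, multiplying it by a constant below 1, and decreasing $b$ all preserve (A) and (C). The first two operations also preserve (B), and the left side of (B) tends to infinity as $b\to0$. We may therefore assume that $\xi$ is a polynomial, (C) is strict, and (B) is an equality. The last condition reads

$$\frac1a+\xi'(1+b)=\frac1{N_0}. \tag{15}$$

*Matching the channel.* By (11), $\phi'(C)^T\phi'(C)$ has eigenvalue $\xi'(1+b)$ on $C^\perp$, and a larger but bounded eigenvalue along $C$.

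Since $T$ is affine in $s$, the law of $S$ given $(C,X')$ is Gaussian with covariance $(a^{-1}\mathbf I+\phi'(C)^T\phi'(C))^{-1}$. By (15), its variance is $N_0$ on $C^\perp$ and at most $N_0$ along $C$.

Let $U=E[S|C,X']$. Given $(C,X')$, the output $V_{Q_0}$ then has the law of $S+\Theta$. Here $\Theta$ is fresh Gaussian noise along $C$, with $E\|\Theta\|^2\le N_0$. Since $\|S\|^2/m\to1$, it follows that $\|U\|^2/m\to1-N_0=P$ in probability.

*Rates.* Given $C$, the vector $X'$ is Gaussian. Its log-likelihood ratio with respect to $\gamma$ has variance $O(m)$ and mean

$$\tfrac12E\|T\|^2-\tfrac12\ln\det\big(\mathbf I+a\,\phi'(C)^T\phi'(C)\big)=mR_1+o(m),$$

where, by Lemma 3 and (15),

$$2R_1=\xi(1)+\zeta(1)-\ln(a/N_0).$$

Also, $\ln\frac{dP_{X'}}{d\gamma}(X')<-y$ has probability at most $e^{-y}$. So the information density of $(C,X')$ is at most $mR_1+o(m)$ with probability tending to one. Define

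$$2R_2=\ln(1/a)-2R_1=\ln(1+PQ_0)-\xi(1)-\zeta(1)>0.$$

*Codebook.* Fix $0<\epsilon<R_2/2$. Draw $M=\lceil e^{m(R_2-2\epsilon)}\rceil$ bins, each holding $\lceil e^{m(R_1+\epsilon)}\rceil$ independent copies of $C$.

In the *ideal experiment*, choose a bin $B$ and a codeword $C$ in it uniformly. Then generate $(S,X')$ by (13), and set $V_{Q_0}=S+\Theta$.

The soft covering lemma [17], [18] applies when the rate of a random codebook exceeds the normalized information density by a fixed margin with probability tending to one. It states that the induced output law then tends to $P_{X'}$ in expected total variation. Thus $X'$ is independent of $B$ and the codebook, up to total variation $o(1)$.

*Encoder.* Split the source as $X=(X_1,X_2)$, where $X_1$ has the dimension of $\phi$ and $X_2$ has $M$ entries. In particular, $m/n\to0$.

1. Let $B$ be the position of the largest entry of $X_2$.
2. Generate $X'$ from $X_1$ by the coupling of Lemma 3, so that $E\|X_1-X'\|^2=o(m)$.
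3. Draw $C$ from its law in the ideal experiment given $X'$, $B$ and the codebook.
4. Send $U$, or send $0$ if $\|U\|^2>m(P+\epsilon)$.

The joint law of the codebook, $B$, $X'$, $C$ and the outputs is within total variation $o(1)$ of the ideal one. We may therefore compute limits in probability in the ideal experiment. There, $Z$ is independent of the outputs and the codebook. Hence any estimate $\hat X_1$ of norm $O(\sqrt m)$ satisfies, in probability,

$$\langle X',\hat X_1\rangle=\langle T(C,S),\hat X_1\rangle+o(m).$$

Replacing $X'$ by $X_1$ changes the left side by $o(m)$.

*Receiver at $Q_0$.* The squared cosine between $C$ and $V_{Q_0}$ tends to $1-a$. An independent codeword does as well with probability $a^{m/2}e^{o(m)}$. The total rate is $\frac12\ln(1/a)-\epsilon$, so maximum correlation decoding recovers $C$ and $B$ with probability tending to one.

The receiver estimates $X_1$ by $T(C,V_{Q_0})$. It estimates entry $B$ of $X_2$ by $\sqrt{2\ln M}$, and the other entries by $0$. The largest entry of $X_2$ is $(1+o(1))\sqrt{2\ln M}$ in probability. So the bracket in (3), divided by $m$, tends to

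$$\xi(1)+\zeta(1)+2R_2-4\epsilon=\ln(1+PQ_0)-4\epsilon.$$

*Receiver at $Q<Q_0$.* Let $\hat S=\rho V_Q$. The receiver estimates $X_1$ by $\phi(\hat S)$ and $X_2$ by $0$. Each of $\|\hat S\|^2/m$, $\langle S,\hat S\rangle/m$ and $\langle C,\hat S\rangle/m$ tends to $\rho$. By (11),

$$\frac{\langle T(C,S),\phi(\hat S)\rangle}m=\xi\Big(\frac{\langle C,\hat S\rangle}m\Big)+\xi'\Big(\frac{\langle C,\hat S\rangle}m\Big)\frac{\langle S-C,\hat S\rangle}m\to\xi(\rho),$$

and $\|\phi(\hat S)\|^2/m\to\xi(\rho)$. So the bracket in (3), divided by $m$, tends to $\xi(\rho)$.

*Expectations.* Fix a sequence of codebooks along which these countably many limits hold in probability. Replace an estimate by $0$ when its norm exceeds $L\sqrt m$, for a large constant $L$. For any event $\mathcal E$, (5) and the Cauchy–Schwarz inequality give

$$\big|E[\langle X,\hat X\rangle1_{\mathcal E}]\big|\le\sqrt{2I(X;V_Q,1_{\mathcal E})}\,\sqrt{L^2m\Pr(\mathcal E)}=O\big(m\sqrt{\Pr(\mathcal E)}\big).$$

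Thus the limits also hold in expectation. Apply (3) and let $\epsilon\to0$. ∎

## VI. Analysis for Specific Profiles

We first simplify the conditions of Theorem 2.

**Lemma 4.** We have $\zeta(1)\le b^2\xi''(1+b)$. If $\xi\le G$, then (A) and (C) hold provided that

$$\zeta(1)\le\tfrac12\qquad\text{and}\qquad e^{\zeta(1)}\big(1+\xi'(1)\big)\le1+PQ_0. \tag{16}$$

*Proof.* The first claim follows from $(k-1)^2/k!\le1/(k-2)!$. Next, $\zeta(q)\le\zeta(1)q^2\le G(q)$, which gives (A).

By convexity, $\xi(1)\le G(q)+(1-q)\xi'(1)$. Choosing $q=\xi'(1)/(1+\xi'(1))$ gives $\xi(1)\le\ln(1+\xi'(1))$, and (C) follows. ∎

### A. Staircase Profile with Two Steps

To meet Theorem 1 at one quality, we need a mixture that touches $G$ at $\rho$ and grows slowly beyond it. Put $\Delta=1-\rho$. Let $J$ be the random integer with

$$\Pr(J=j)=\frac{\rho^j}{jG(\rho)},\qquad j\ge2.$$

Then $G(q)=G(\rho)E(q/\rho)^J$, and the mean $EJ=\rho^2/(\Delta G(\rho))$ increases with $\rho$. Let $p=\lfloor EJ\rfloor$, and let $J'$ take values in $\{p,p+1\}$ with the same mean as $J$. Define

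$$\xi(q)=G(\rho)\,E(q/\rho)^{J'}. \tag{17}$$

Jensen's inequality for convex sequences gives $\xi\le G$, and also $\xi^{(k)}(\rho)\le G^{(k)}(\rho)$ with equality for $k=0,1$. Since $G'(\rho)=\rho/\Delta$ and $\xi'$ has degree at most $p$,

$$\xi'(q)\le\frac\rho\Delta\Big(\frac q\rho\Big)^p,\qquad \xi^{(j+1)}(q)\le p^j\xi'(q)\qquad(q\ge1). \tag{18}$$

**Theorem 3.** If $1+PQ_0\ge10(1+PQ)$, then

$$F_{\max}(Q)=-\ln(1-\rho)-\rho,$$

and this value is achievable.

*Proof.* The upper bound is Theorem 1. For achievability, take (17) and $b=\Delta/3$. We claim that

$$\Delta\xi'(1)\le4,\qquad\Delta\xi'(1+b)\le6,\qquad\zeta(1)\le\tfrac12. \tag{19}$$

By (4), the hypothesis says $PQ_0\ge9/\Delta$. So (19) implies (B) and (16), and Theorem 2 achieves $\xi(\rho)=G(\rho)$.

To prove (19), note that $\rho^2/G(\rho)$ is decreasing and is below $1.074$ at $\rho=0.64$.

Suppose $\rho\le0.64$. Then $EJ<1.074/0.36<3$, so $\xi$ is cubic. Using $G''(\rho)=\Delta^{-2}$ and $G'''(\rho)=2\Delta^{-3}$, we get

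$$\Delta\xi'(\rho+y\Delta)\le1+y+y^2\quad(y\ge0),\qquad \xi''(1)\le3\Delta^{-2}.$$

The values $y=1$ and $y=4/3$ give the first two bounds. Also, $\zeta(1)\le\frac16+\frac4{81}<\frac12$.

Suppose $\rho>0.64$. Then $p\Delta\le1.074$, and for $q\ge1$,

$$\ln(q/\rho)\le\frac{q-\rho}{\sqrt{q\rho}}\le1.25\,(q-\rho).$$

By (18), $\Delta\xi'(1)\le e^{1.3425}<3.83$ and $\Delta\xi'(1+b)\le e^{1.79}<6$. Finally, $(k-1)^2/k!\le2/3$ and $pb\le0.358$, so

$$\zeta(1)\le\frac23\,b\,\xi'(1)\,\frac{pb}{1-pb}<0.48.\qquad ∎$$

Now consider the profile

$$\mathcal F(Q)=\begin{cases}0,&Q<Q_1,\\ f_1,&Q_1\le Q<Q_0,\\ f_0,&Q\ge Q_0.\end{cases}$$

Its top step alone requires power $P_0=(e^{f_0}-1)/Q_0$. Let $\rho_1$ be the value of $\rho$ at $P=P_0$ and $Q=Q_1$.

**Corollary 1.** If $1+P_0Q_0\ge10(1+P_0Q_1)$, then $P_{\min}(\mathcal F)=P_0$ if and only if $f_1\le G(\rho_1)$.

*Proof.* Sufficiency follows from (1), Theorem 3 and monotonicity of $F$. For necessity, apply (7) to codes achieving $\mathcal F$ with power $P>P_0$. They have $\limsup\delta\le\ln(1+PQ_0)-f_0$, which vanishes as $P\downarrow P_0$. ∎

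### B. High Design SNR

**Theorem 4.** Let $0<\epsilon<1$, and let $PQ_0$ exceed a constant depending only on $\epsilon$. Then $F_{\max}(Q)=G(\rho)$ whenever $\chi\ge2+\epsilon$. Moreover, for every $Q<Q_0$,

$$F^*(Q)-\epsilon\le F_{\max}(Q)\le F^*(Q).$$

*Proof.* For $v>0$, build the mixture (17) at the point $v/(1+v)$ in place of $\rho$. Then $\Delta=1/(1+v)$. Take $b=2\Delta/\epsilon$.

As $v\to\infty$, we have $p\Delta\le1/G(v/(1+v))\to0$. So (18) and Lemma 4 give

$$\xi'(1+b)\le(1+o(1))v,\qquad\zeta(1)\le pb^2\xi'(1+b)\to0.$$

Hence there is a $v_\epsilon$ such that (B) and (16) hold whenever $v\ge v_\epsilon$ and $PQ_0\ge(1+\epsilon)v$. Since $\xi$ lies above its tangent at $v/(1+v)$, Theorem 2 then gives

$$F_{\max}(Q)\ge\ln(1+v)-v(1-\rho). \tag{20}$$

Let $PQ_0\ge9(1+v_\epsilon)$. If $t<v_\epsilon$, Theorem 3 applies. Otherwise, take $v=\min\{t,PQ_0/(1+\epsilon)\}$. Then $v\le u\le(1+\epsilon)v$, so the right side of (20) is within $\ln(1+\epsilon)$ of (6). If $\chi\ge2+\epsilon$, then $v=t$ and the two are equal. ∎

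Since $F^*(Q)\to\ln(1+PQ_0)$ as $Q\uparrow Q_0$, the drop in fidelity at the threshold can be made to vanish as the design SNR grows.

### C. One Code for All Qualities

**Theorem 5.** For every $P$ and $Q_0$, there is an achievable $(\mathcal F,P)$ with $\mathcal F(Q_0)=\ln(1+PQ_0)$ and

$$\mathcal F(Q)\ge G(\rho)-\frac{e^{-z}}z,\qquad z=\frac{\chi-1}e,$$

for all $Q<Q_0$.

*Proof.* Let $d=\lfloor PQ_0/e\rfloor$ and $\xi(q)=\sum_{p=2}^dq^p/p$. If $d<2$, then $\xi=0$ and digital transmission suffices. Otherwise, take $b=1/d$.

For $k\ge2$, $\xi^{(k)}(1)=(k-1)!\binom dk$. So the $k$th coefficient of $\zeta$ is at most $(k-1)^2/(k\cdot k!)$. This is at most $1/k$, which gives (A).

It is also at most $(k-1)/k!$, so $\zeta(1)\le1$. Together with $\xi(1)\le\ln d$, this gives (C). Finally, $\xi'(1+b)+1/b\le d(1+1/d)^d\le ed$, which gives (B).

In all cases $(d+1)(1-\rho)\ge z$ by (4), so

$$G(\rho)-\xi(\rho)\le\frac{\rho^{d+1}}{(d+1)(1-\rho)}\le\frac{e^{-z}}z.\qquad ∎$$

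The gap to Theorem 1 is below $0.012$ at $\chi=10$ and below $10^{-17}$ at $\chi=100$.

### D. Extension to $K$ Lower Steps

**Theorem 6.** For each $K$ there is a constant $C_K$ with the following property. Let $Q_1<\dots<Q_K<Q_0$, and suppose that $1+PQ_0\ge C_K(1+PQ_K)$. Let $\rho_k$ be the value of $\rho$ at $Q_k$. Then some achievable $(\mathcal F,P)$ has

$$\mathcal F(Q_0)=\ln(1+PQ_0),\qquad\mathcal F(Q_k)=F_{\max}(Q_k)=G(\rho_k)\quad(1\le k\le K).$$

*Proof.* We use a Rayleigh–Ritz approximation of $G$. For $0\le q<1$,

$$G(q)=q^2\int_0^1\frac{s\,ds}{1-qs}=q^2\max_h\int_0^1\big[2h(s)-(1-qs)h(s)^2\big]s\,ds,$$

with maximizer $h(s)=1/(1-qs)$. Define $\xi$ by restricting $h$ to the span $\mathcal V$ of the functions $1/(1-\rho_ks)$. Then $\xi\le G$, with equality at each $\rho_k$. Diagonalizing the quadratic form on $\mathcal V$ gives

$$\xi(q)=q^2\sum_{i=1}^K\frac{\omega_i}{1-s_iq},\qquad\omega_i\ge0,$$

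where each $s_i$ equals $\int s^2h^2ds/\int sh^2ds$ for some $h\in\mathcal V$. In particular, $\xi$ is a mixture.

We next bound the $s_i$ away from 1. Put $\Delta=1-\rho_K$ and $I=[1-\Delta/2,1]$. Each $h\in\mathcal V$ is a polynomial of degree below $K$ divided by $\prod_k(1-\rho_ks)$. On $I$, the weight $s/\prod_k(1-\rho_ks)^2$ varies by a factor of at most $2(3/2)^{2K}$.

Rescale $I$ to $[0,1]$ and use the equivalence of norms on polynomials of degree below $K$. This gives a constant $0<c\le\frac12$, depending only on $K$, such that

$$\int_I(1-s)h^2s\,ds\ge c\Delta\int_Ih^2s\,ds.$$

Off $I$, we have $1-s\ge c\Delta$ pointwise. Hence $1-s_i\ge c\Delta$ for every $i$.

Let $R=1+c\Delta/2$. Then

$$1-s_iR\ge\frac{1-s_i}2,\qquad 1-s_i\rho_K\le\Big(1+\frac1c\Big)(1-s_i).$$

Compare $\xi'(q)=\sum_i\omega_i\,q(2-s_iq)/(1-s_iq)^2$ term by term at $R$ and at $\rho_K$. By tangency, $\xi'(\rho_K)=\rho_K/\Delta$. Therefore

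$$\xi'(R)\le\frac A\Delta,\qquad A=16\Big(1+\frac1c\Big)^2.$$

Take $b=\theta\Delta$ with $\theta\le c/4$. By Lemma 4 and the convexity of $\xi'$,

$$\zeta(1)\le\frac{b^2\,\xi'(R)}{R-1-b}\le\frac{4A\theta^2}c.$$

This is at most $\frac12$ for some $\theta>0$ depending only on $K$. Conditions (B) and (16) then hold once $PQ_0\Delta\ge1+2A+1/\theta$. By (4), we can take $C_K=2+2A+1/\theta$. Theorems 1 and 2 complete the proof. ∎

The proof of Corollary 1 now applies to any staircase profile with steps of height $f_k$ at $Q_1<\dots<Q_K$ and a top step of height $f_0$ at $Q_0$. Let $P_0=(e^{f_0}-1)/Q_0$, and evaluate each $\rho_k$ at $P=P_0$. If $1+P_0Q_0\ge C_K(1+P_0Q_K)$, then

$$P_{\min}(\mathcal F)=P_0\quad\Longleftrightarrow\quad f_k\le-\ln(1-\rho_k)-\rho_k\ \text{ for }k=1,\dots,K.$$
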